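# Periodicity cannot be detected from one trajectory of a random walk in a stationary environment in dimension two and higher

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study nearest neighbor random walks in stationary ergodic environments on $\mathbb Z^d$. Let $d\ge2$ and let $p$ be a periodic environment with nonzero velocity. We show that every stationary ergodic environment is arbitrarily close, in mean, to a uniformly elliptic one whose annealed law is equivalent to the law of the walk in $p$. Hence, for $d\geq 2$ and over the class of uniformly elliptic ergodic environments, periodicity has no consistent test, and no nonconstant continuous function of the law of the environment has a consistent estimator. Both conclusions persist for factors of iid fields. Such imitation is impossible if $d=1$, if $d=2$ and the velocity is zero, or if the environment seen from the walker has an invariant density. The case of zero velocity with $d\ge3$ is left open.

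**Keywords:** Random walks, random environments, periodicity, absolute continuity, Doob transform, ergodic theory

## 1 Introduction

An observer records the whole path of a random walk in random environment (RWRE) and knows only that the environment is stationary and ergodic. What can be learned about its law? Can one at least decide whether it is periodic?

Let $U=\{\pm e_1,\dots,\pm e_d\}$. An environment is a family $\alpha=(\alpha(x))_{x\in\mathbb Z^d}$ of probability vectors on $U$, and $T^x\alpha=\alpha(x+\cdot)$ is its translate. Under the quenched law $\mathbb P^\alpha_x$, the walk $X$ is the Markov chain started at $x$ with

$$\mathbb P_x^\alpha(X_{t+1}=X_t+u\mid X_0,\dots,X_t)=\alpha(X_t,u),\qquad u\in U. \tag{1}$$

If $\alpha$ has law $\mu$, the observer sees one sample from the annealed law $\mathcal P_\mu=\int\mathbb P^\alpha_0\,\mu(d\alpha)$. Let $\mathcal M$ be the set of stationary ergodic laws that are uniformly elliptic, meaning that all entries of $\alpha$ are bounded below by a positive constant. A *factor* of a random field is its image under a measurable map commuting with translations.

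An environment $p$ with positive entries is *periodic* if it is invariant under $q\mathbb Z^d$ for some $q\ge1$. We write $\mu_p$ for the uniform law on its translates, $\mathcal P_p$ for $\mathcal P_{\mu_p}$, and $v(p)=\lim X_t/t$ for its velocity, which is deterministic.

Adelman and Enriquez (2004) proved that one trajectory determines the law of an elliptic iid environment in every dimension. On $\mathbb Z$, estimators were studied by Comets et al. (2014) and Diel and Lerasle (2018) for iid environments, and by Andreoletti et al. (2015) for Markov environments. Rémillard and Vaillancourt (2019), whose paper is our starting point, posed the problem of detecting periodicity among stationary environments. Working on $\mathbb Z$, they estimate a periodic environment and its period, and they use an invariant density to describe their estimator under ballistic non-periodic alternatives.

In higher dimensions, stationary environments can violate the directional zero–one law (Zerner and Merkl, 2001; Bramson et al., 2006; Heil, 2013). From the last two papers we take the idea of leading the walk along ever wider and rarer roads; see also Häggström and Mester (2009). Their roads confine the walk by drifts of fixed size and are not designed to be invisible. We also use the classical fact that a process conditioned on a suitably random endpoint has its original law; a related use of filtering appears in Rásonyi et al. (2009). Berger and Peres (2013) study absolute continuity in a dual problem, where the scenery is observed and the path is hidden.

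We construct environments that hold the walk in a sparse set forever, while the annealed law keeps exactly the null sets of a given ballistic periodic walk. Section 2 states the results. Section 3 shows how to steer the walk invisibly across one slab, and Section 4 assembles the slabs into a stationary environment. The proofs are in the Appendix.

## 2 Imitation of a periodic environment

We write $|\cdot|$ for the $\ell^1$ norm and $\sim$ for mutual absolute continuity.

### 2.1 The ballistic case

The main result is proven in A.5.

**Theorem 1** *Let $d\ge2$ and let $p$ be periodic with $v(p)\ne0$. For every stationary ergodic law $\nu$ and every $\varepsilon>0$, there are jointly stationary environments $\eta$ and $\alpha$, with laws $\nu$ and $\mu\in\mathcal M$, such that*

$$E|\alpha(0)-\eta(0)|<\varepsilon\qquad\text{and}\qquad \mathcal P_\mu\sim\mathcal P_p .$$

*If $p$ is constant, then $\alpha$ is a factor of $\eta$ and an independent iid field. In that case $\mu$ is mixing if $\nu$ is, and is a factor of an iid field if $\nu$ is.*

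**Example 1** *On $\mathbb Z^2$, let $p$ give probabilities $(0.4,0.1,0.25,0.25)$ to $(e_1,-e_1,e_2,-e_2)$ at every site, and let $\eta\equiv(0.1,0.4,0.25,0.25)$. Theorem 1 gives a mixing environment in which $99\%$ of the sites have a drift to the left. Yet its walk has every almost sure property of a sum of iid steps with law $p$, which drifts to the right.*

The statistical consequences are proven in A.6.

**Corollary 1** *Let $d\ge2$.*

*(i) Let $p$ be periodic with $v(p)\neq0$. No sequence of tests based on $X_0,\dots,X_n$ has error probability tending to $0$ under $\mu_p$ and under every non-periodic $\mu\in\mathcal M$.*

*(ii) Let $F:\mathcal M\to\mathbb R$ be weakly continuous. If some estimators $F_n(X_0,\dots,X_n)$ converge to $F(\mu)$ in $\mathcal P_\mu$-probability for every $\mu\in\mathcal M$, then $F$ is constant.*

*Both statements remain true when $\mathcal M$ is restricted to factors of iid fields, with $p$ constant in (i).*

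For instance, the mean of $\alpha(0,e_1)$ cannot be estimated consistently over these classes.

### 2.2 Cases where imitation is impossible

The next result shows that neither hypothesis of Theorem 1 can simply be dropped. Its proof, in A.7, uses classical tools.

**Theorem 2** *Let $p$ be periodic and let $\mu\in\mathcal M$, $\mu\ne\mu_p$. Then $\mathcal P_\mu$ and $\mathcal P_p$ are mutually singular in each of the following cases:*

*(a) $d=1$;*

*(b) $d=2$ and $v(p)=0$;*

*(c) the chain $T^{X_t}\alpha$ has an invariant probability that is absolutely continuous with respect to $\mu$.*

**Remark 1** *For $d\le2$ the answer is complete: another law in $\mathcal M$ can imitate $p$ if and only if $d=2$ and $v(p)\ne0$. By (c), the imitations have no invariant density, so the method of Rémillard and Vaillancourt (2019, Section 4) cannot apply to them.*

## 3 Behavior of the walk guided to a random target

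In Sections 3 and 4, $d\geq2$ and $v=v(p)\ne0$. By a lattice symmetry we assume $v_1>0$. The *level* of a site $x$ is $x_1$, and its *height* is

$$y(x)=x_2-(v_2/v_1)x_1 .$$

Let $H_b$ be the hitting time of level $b$. Positive constants $c,C$ depend only on $p$ and may change from line to line. The following estimates are proven in A.1.

**Lemma 1** *There is $\sigma>0$ with the following properties. Let $X$ be the walk in $p$ started from a site $x$ of level $a$, let $b=a+n$ with $n\ge1$, and let $m\ge1$.*

*(i) The probability that $X_t$ has level at most $a$ for some $t\ge m$ is at most $Ce^{-cm}$.*

*(ii) The probability that $\max_{t\le H_b}|y(X_t)-y(x)|>m\sqrt n$ is at most $Ce^{-cm}$.*

*(iii) $X$ can be coupled with a $N(0,\sigma^2n)$ variable $G$ so that $E|y(X_{H_b})-y(x)-G|\le Cn^{1/3}$.*

Fix $\lambda>0$ and let $g(t)=\frac\lambda2e^{-\lambda|t|}$. A *target* at level $b$ is a set $Z\subset\mathbb R$ which is either a single point or a coset of $r\mathbb Z$, for some $r>0$. Define

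$$h_Z(x)=\sum_{z\in Z}\mathbb E^p_x\,g\{y(X_{H_b})-z\},\qquad p^Z(x,u)=p(x,u)\frac{h_Z(x+u)}{h_Z(x)}, \tag{2}$$

for $x_1\le b$ and $x_1<b$ respectively. Since $h_Z$ is harmonic below level $b$, each $p^Z(x)$ is a probability vector. It is close to $p(x)$, as we prove in A.2.

**Lemma 2** *If $\lambda$ is small enough, then $|p^Z(x)-p(x)|\le C\lambda$ for all $b$, $Z$ and $x$ with $x_1<b$.*

A *crossing* is a pair $(\gamma,z)$, where $\gamma$ is a path stopped at $H_b$ and $z$ is a real number, called its *mark*. Let $y_\gamma$ be the final height of $\gamma$.

- In a *free* crossing from $x$, $\gamma$ is a walk in $p$, and $z-y_\gamma$ is independent of $\gamma$ with density $g$.
- In a crossing *guided to $Z$*, $\gamma$ is a walk in $p^Z$, and $z\in Z$ is then drawn with probability proportional to $g(y_\gamma-z)$.

By telescoping, a guided crossing equals $(\gamma,z)$ with probability

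$$\mathbb P^p_x(\gamma)\,g(y_\gamma-z)/h_Z(x). \tag{3}$$

These numbers sum to one, so the guided walk does reach level $b$. The next result, proven in A.3, says that a suitably random target is almost invisible.

**Proposition 1** *Let $x$ have level $b-n$. Draw a target $Z$, and then a crossing from $x$ guided to $Z$. The total variation distance between this crossing and a free crossing is at most*

$$C\left(\lambda n^{1/3}+\frac{D+1/\lambda}{\sqrt n}\right) \tag{4}$$

*in each of the following cases:*

*(a) $Z=\{z_0+G\}$, with $z_0$ fixed and $G$ of law $N(0,\sigma^2n)$, and $D=|y(x)-z_0|$;*

*(b) $Z$ is a uniformly distributed coset of $r\mathbb Z$, and $D=r$.*

## 4 Construction of the environment in the ballistic case

Let $\eta$ be stationary, ergodic and uniformly elliptic. Take an ergodic joining of its law with $\mu_p$, for instance an ergodic component of the product. In the construction, $p$ denotes the resulting random translate. All other randomness is independent of $(\eta,p)$.

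We overwrite $\eta$ on sparse *layers* indexed by $k\ge K$, with $K$ large. Each layer collects the walk into corridors, using Proposition 1(b), and carries it to the next layer, using Proposition 1(a). Collection is invisible only if the corridors are closely spaced. They must therefore be merged afterwards, to leave room for the lower layers.

### 4.1 The layers

Set

$$m_k=2^k,\quad s_k=2^{k^3},\quad \lambda_k=s_k^{-5/6},\quad r_k=m_k^5s_k,\quad R_k=m_k^8s_k,\quad L_k=m_k^{20}s_k^2 .$$

The index $k$ is dropped when only one layer is involved.

The *data* of index $k$ are $\tau_k$, uniform on $\{1,\dots,L_k\}$; $\theta_k$, uniform on $\mathbb R/R_k\mathbb Z$; and an iid $N(0,\sigma^2)$ sequence $(\zeta^k_t)_{t\in\mathbb Z}$. All data are independent. With $(Af)_t=(f_t+f_{t-1})/2$, put

$$\xi^k=\sum_{j\ge0}A^j(I-A)\zeta^{k+j},\qquad\text{so that}\qquad \xi^k=A\xi^{k+1}+(I-A)\zeta^k. \tag{5}$$

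The terms of the series are independent. Their normalized spectral densities add up to $\sum_j\cos^{2j}(\phi/2)\sin^2(\phi/2)=1$ for almost every $\phi$. Hence the series converges almost surely, and $\xi^k$ is an iid $N(0,\sigma^2)$ sequence.

Define $Y^k$ by $Y^k_0=0$ and $Y^k_t-Y^k_{t-1}=\xi^k_t$. The partial sums of $\xi^k-\xi^{k+1}=(I-A)(\zeta^k-\xi^{k+1})$ telescope, so

$$\operatorname{Var}(Y^k_t-Y^{k+1}_t)\le\sigma^2 . \tag{6}$$

This will keep different layers nearly parallel.

Fix $k$. Cut the levels into *epochs* $[\tau+jL,\tau+(j+1)L)$, $j\in\mathbb Z$. Cut each epoch into consecutive *blocks* $[a,b)$, each with a set $Z_b$ of *centers*, in the following order.

1. There is one *collecting block*, of length $(m^6s)^2$, with $Z_b=\theta+Y_b+r\mathbb Z$.

2. There are $3k$ *stages*, with spacings $\ell=r,2r,4r,\dots,R/2$. The stage with spacing $\ell$ starts with $m^{18}$ blocks of length $s^2$, for which
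$$Z_b=\theta+Y_b+\{0,\Delta_b\}+2\ell\mathbb Z .$$
Here $\Delta=\ell$ at the start of the stage, and
$$\Delta_b=\begin{cases}\Delta_a-2(Y_b-Y_a)&\text{if }\operatorname{dist}(\Delta_a,2\ell\mathbb Z)>m^2s,\\ \Delta_a&\text{otherwise.}\end{cases}\tag{7}$$
The stage ends with a *merging block*, of length $(m^3s)^2$, with $Z_b=\theta+Y_b+2\ell\mathbb Z$.

3. The rest of the epoch, its *quiet part*, consists of blocks of length $s^2$, with $Z_b=\theta+Y_b+R\mathbb Z$.

Rule (7) is a reflection coupling. Every second center follows $-Y$ until it is close to a neighbor, and then runs parallel to that neighbor.

In a block of length $n$, the *corridor* of a center $z$ is the set of sites with level in the block and height within $m\sqrt n$ of $z$. Layer $k$ is the following set of sites, with probability vectors given by (2) for $\lambda=\lambda_k$ and targets at level $b$.

- In a non-collecting block, the layer is the union of the corridors. A site $x$ of it receives $p^{\{z\}}(x)$, where $z$ is the center nearest to $y(x)$. Ties go to the larger center.
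- In a collecting block, the layer contains every site. Sites in the corridor of a center $z\in\theta+Y_b+R\mathbb Z$ receive $p^{\{z\}}(x)$. All others receive $p^{Z_b}(x)$.

Parts 1 and 2 have total length at most $L/m$, and quiet corridors have density $2ms/R$. So a given site belongs to layer $k$ with probability at most $2/m_k$. Almost surely it belongs to finitely many layers.

### 4.2 The screens

We also need to bring the walk to its first collecting block. This step may be visible, since it takes finite time.

Let $M\geq 2$ be a power of two dividing $L_K$. Add to the data of index $K$ a variable $\vartheta$, uniform on $\mathbb R/s_K\mathbb Z$. The levels $a\equiv\tau_K-1\pmod M$ are *screens*, and the points of $\vartheta+Y^K_a+s_K\mathbb Z$ are the *doors* of screen $a$.

A screen site carries the arrow $e_1$ if its height is within $1$ of a door. Otherwise it carries the arrow $\pm e_2$ pointing to the nearest door. Its *screen vector* follows the arrow with probability $1-L_K^{-2}$ and otherwise chooses a uniform step.

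Define $\omega^0(x)$ to be the vector given by the highest layer containing $x$. If there is no such layer, use the screen vector when $x$ is on a screen, and $\eta(x)$ when it is not.

### 4.3 Removing the rigid structure

To obtain a factor of an iid field, we use independent data in distant regions. For each $k$, select sites independently with a small probability $\pi_k>0$, and attach to each site $w$ an independent copy of the data of index $k$. Let $w_k(x)$ be the selected site nearest to $x$ in Euclidean distance, with ties broken lexicographically.

The *data seen at $x$* are defined as follows. For each $k$, with $w=w_k(x)$, set

$$\zeta^k_t=\zeta^{k,w}_{t-w_1},\qquad \tau_k\equiv\tau_k^w+w_1\pmod{L_k},\qquad \theta_k=\theta^w_k+y(w)-Y^k_{w_1},$$

where $Y^k$ is built from these sequences by (5). Treat $\vartheta$ like $\theta_K$. Let $\omega(x)$ be the value of $\omega^0(x)$ computed from the data seen at $x$.

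These rules commute with translations. Thus $\omega$ is a factor of $(\eta,p)$ and an independent iid field, and so it is stationary and ergodic. It is uniformly elliptic by Lemma 2. The data seen at a fixed site have the law specified in Sections 4.1 and 4.2. The main estimate is proven in A.4.

**Proposition 2** *For every $\delta>0$ one can choose $M$, $K$ and $(\pi_k)$ so that $P\{\omega(0)\ne\eta(0)\}\le\delta$, and so that the annealed law of $\omega$ is within total variation distance $\delta$ of a probability that is absolutely continuous with respect to $\mathcal P_p$.*

Theorem 1 follows by a Doob transform that removes the singular part.

## 5 Conclusion

In dimension two and higher, the laws that imitate a given ballistic periodic environment are dense among all stationary ergodic laws. Consistent inference on the law from one trajectory therefore needs more than ergodicity, mixing and uniform ellipticity.

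Our ellipticity constant depends on $\varepsilon$, and we give neither a mixing rate nor a bound on $d\mathcal P_\mu/d\mathcal P_p$. We do not know whether a periodic environment with zero velocity can be imitated when $d\ge3$, even for simple random walk.

## A Proofs of the main results

### A.1 Proof of Lemma 1

The walk modulo $q$ is a finite irreducible chain. Its Poisson equation gives a periodic function $\chi$ such that $X_t-tv+\chi(X_t)$ is a martingale with bounded increments. By Azuma's inequality,

$$\mathbb P^p_x\Big(\max_{t\le N}|X_t-x-tv|\geq\ell\Big)\le Ce^{-c\ell^2/N}. \tag{8}$$

For (i), take $\ell=Nv_1$ and sum over $N\ge m$. For (ii), take $N=\lceil2mn/v_1\rceil$. Then (8) gives $\mathbb P_x^p(H_b>N)\le Ce^{-cm}$. Since $y(v)=0$, it also gives the required bound on heights up to time $N$.

For (iii), let $\rho_0<\rho_1<\cdots$ be the times of the visits to $q\mathbb Z^d$. The cycles between visits are iid. Their durations and $\rho_0$ have exponential tails. If $\bar\rho$ is the mean duration, then the mean displacement is $\bar\rho v$, so the height increment of a cycle is centered. Its variance is positive, because the displacement $qe_2$ is possible. Write this variance as $\sigma^2v_1\bar\rho$.

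Let $J=\lfloor n/(v_1\bar\rho)\rfloor$. Outside an event of probability $Ce^{-cn^{1/5}}$, both $H_b$ and $\rho_J$ lie within $Cn^{3/5}$ of $n/v_1$. By (8), the oscillation of $y(X_t)$ on that time interval has mean at most $Cn^{3/10}$. Both times have second moments at most $Cn^2$, so

$$E|y(X_{H_b})-y(X_{\rho_J})|\le Cn^{3/10}.$$

The mean central limit theorem (see Goldstein, 2010) states that a sum of iid centered variables with finite third moment can be coupled with a centered Gaussian of the same variance, at an $L^1$ distance bounded independently of the number of terms. Apply it to $y(X_{\rho_J})-y(X_{\rho_0})$, whose variance is $\sigma^2n+O(1)$. This proves (iii). The estimates are uniform in $x$, so they hold for all translates of $p$ with the same constants. ∎

### A.2 Proof of Lemma 2

It suffices to bound the ratio of $h_Z$ at neighboring sites by $1+C\lambda$. Summation preserves this bound, so take $Z=\{z\}$ and write $h=h_Z$. For $l\le b$, let $D_l$ be the least constant such that

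$$h(x)\le D_l\,e^{\lambda|y(x)-y(x')|}h(x')\qquad\text{for all }x,x'\text{ of level }l .$$

Then $D_b=1$. If $x-x'\in q\mathbb Z^d$, the inequality holds with constant $1$, by translating the walk. To bound $D_{l-1}$ we may therefore assume that each coordinate of $x-x'$ is at most $q$ in absolute value, at the cost of a factor $e^{q\lambda}$.

Put $w=x'+e_1$ and $\phi=\lambda|y(\cdot)-y(w)|$. From either starting point, $X_{H_l}=w$ with probability at least some $c_0\in(0,1)$ depending only on $p$. For small $\lambda$, Lemma 1(ii) with $n=1$ gives $Ee^{\pm\phi(X_{H_l})}=1+O(\lambda)$.

Let $h^+=\sup he^{-\phi}$ and $h^-=\inf he^{\phi}$, both taken over level $l$. Then $h^-\le h(w)\le h^+\le D_lh^-$. The Markov property at $H_l$ yields

$$\frac{h(x)}{h(x')}\le e^{C\lambda}\,\frac{c_0h(w)+(1-c_0)h^+}{c_0h(w)+(1-c_0)h^-}\le e^{C\lambda}\{1+(1-c_0)(D_l-1)\}.$$

So $D_{l-1}$ obeys the same bound, with a larger $C$. For small $\lambda$, induction gives $D_l\le1+C'\lambda$ for all $l\leq b$. This handles neighbors on the same level. For neighbors on successive levels, use

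$$D_l^{-1}\,\mathbb E^p_{x'}e^{-\phi(X_{H_l})}\le h(x')/h(w)\le D_l\,\mathbb E^p_{x'}e^{\phi(X_{H_l})}.\qquad∎$$

### A.3 Proof of Proposition 1

For a free crossing $(\gamma,z)$, put $Z'=\{z\}$ in case (a) and $Z'=z+r\mathbb Z$ in case (b). By Bayes' formula, the conditional law of $(\gamma,z)$ given $Z'$ is (3). It therefore suffices to bound the distance between the laws of $Z$ and $Z'$.

Write $z=y_\gamma+V$, where $V$ has density $g$. Since $\int|g(\cdot-t)-g|\le\lambda|t|$, Lemma 1(iii) shows that the law of $z$ is within $C\lambda n^{1/3}$ of that of $y(x)+G+V$. Shifting $G$ by $t$ changes its law by at most $C|t|/\sqrt n$, and $E|V|=1/\lambda$. This proves (a).

For (b), represent the uniform coset as $z_0+G+r\mathbb Z$, with $z_0$ uniform on $[y(x),y(x)+r)$. Then average the same estimate over $z_0$. ∎

### A.4 Proof of Proposition 2

We have $P\{\omega(0)\ne\eta(0)\}\le1/M+\sum_{k\ge K}2/m_k$, which is small for large $M$ and $K$.

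Below, the data are those seen at the origin, and $\omega^0$ is built from them. We condition on $(\eta,p)$. The notation $o(1)$ refers to $K\to\infty$ with $M$ fixed, uniformly in $(\eta,p)$. We define an ideal walk and compare it first with the walk in $p$, then with the walk in $\omega$.

**Step 1. Typical data.** Consider these conditions for each $k\ge K$.

- (C1) $L_k/m_k\le\tau_k\le L_k-2L_k/m_k$, and the remainder of $\tau_{k+1}-\tau_k$ modulo $s_k^2$ exceeds $m_{k+1}$.
- (C2) $|Y^k_t-Y^k_{t'}|\le m_k|t-t'|^{1/2}$ and $|Y^k_t-Y^j_t|\le m_k$, whenever $|t|,|t'|\le2L_{k+1}$ and $K\le j\le k$.
- (C3) $\operatorname{dist}(\theta_k,R_k\mathbb Z)\ge5m_k^7s_k$.
- (C4) In each stage of the epoch starting at $\tau_k$, the final value of $\Delta$ is within $m_k^2s_k$ of $2\ell\mathbb Z$.

Conditions (C1) and (C3) fail with probability at most $C/m_k$. By (6) and Gaussian tails, (C2) fails with probability at most $CkL_{k+1}^2e^{-cm_k^2/k^2}$.

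Under (C2), in the range of levels it covers, $\Delta$ moves by at most $2ms$ per block. Hence

$$m^2s/2\le\Delta\le2\ell-m^2s/2. \tag{9}$$

In particular, the corridors used in any one block are disjoint.

If (C2) holds and (C4) fails in some stage, then $\Delta$ never stopped in that stage. By (9), the increment of $Y$ over $m^{18}s^2=(mR)^2$ levels is then at most $R$ in absolute value. This has probability at most $C/m$ per stage.

Altogether, the four conditions hold for all $k$ with probability $1-o(1)$. From now on we condition on a sequence $(\tau_k)$ satisfying (C1) for all $k$. The estimates for (C2)–(C4) are unaffected. Note that $\tau_{k+1}>\tau_k+L_k$, and that the levels in $[-M,\tau_k)$ lie in a quiet part of layer $k$.

**Step 2. The ideal walk.** We define a walk $\tilde X$ from the origin, using the data and fresh auxiliary randomness.

Its *initial part* lasts until it hits level $\tau_K-1+M$. Below level $\tau_K$, it follows the arrows exactly on screens and uses $\eta$ elsewhere. At levels at least $\tau_K$, it uses $p$.

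Then come *phases* $k=K,K+1,\dots$. Phase $k$ consists of guided crossings of the successive blocks of layer $k$. It is cut off when the walk hits level $\tau_{k+1}$, and the remainder of the crossing in progress is discarded. A guided crossing uses $p^Z$ throughout, even if it backtracks out of its block.

The first crossing of phase $k$ belongs to the collecting block starting at $\tau_k$. It is guided to the coset $Z_b$. Each later crossing, of a block $[a,b)$, is guided to the single center

$$z_0\pm(Y_b-Y_a), \tag{10}$$

which is determined from the previous mark $z$ as follows.

- In a merging block, $z_0$ is the point of $\theta+Y_a+2\ell\mathbb Z$ nearest to $z$. In all other blocks, $z_0=z$.
- The sign is negative exactly when the first line of (7) applies to the block and $z\in\theta+Y_a+\Delta_a+2\ell\mathbb Z$.

After the stages of the first epoch, all marks lie in $\theta+Y_b+R\mathbb Z$. So $z_0\ne z$ for at most $3k$ crossings of the phase, and for these (C4) gives $|z_0-z|\le m^2s$. The number of crossings in phase $k$ is at most $N_k=L_{k+1}/s_k^2+1\le2^{Ck^2}$.

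Call a crossing $(\gamma,z)$ of a block $[a,b)$ of length $n$ *regular* if, before any cutting,

- $|z-y_\gamma|\le m/\lambda$;
- all its heights are within $m\sqrt n/4$ of its starting height;
- only its first $m$ steps can start from levels below $a$.

For the first crossing of phase $K$, we also require that it never go below level $\tau_K$. By Lemma 1, a free crossing is irregular with probability at most $Ce^{-cm}$, plus $Ce^{-cM}$ for this one extra requirement. All heights of a regular crossing are within $\frac34m\sqrt n$ of its mark.

**Step 3. Comparison with the walk in $p$.** We check that Proposition 1 applies to each crossing, conditionally on the past.

Before the first crossing of phase $k$, the variable $\theta_k$ has not been used, and it is independent of all the $\xi^j$. So the target is conditionally a uniform coset of $r_k\mathbb Z$.

Before a later crossing of $[a,b)$, let the past be generated by $\vartheta,\theta_K,\dots,\theta_k$, by the $\xi^j_t$ with $j\le k$ and $t\le a$, and by the auxiliary randomness already used. It contains all previous crossings. This includes the discarded part of phase $k-1$, whose last block ends before the first block of phase $k$ does.

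By (5), each $\xi_t^j$ with $j<k$ and $t\leq a$ is a function of $(\xi^k_{t'})_{t'\le a}$ and $(\zeta^i)_{i<k}$. Thus $Y^k_b-Y^k_a$ is $N(0,\sigma^2(b-a))$ and independent of the past. The point $z_0$ and the sign in (10) belong to the past. So Proposition 1(a) applies.

We now couple the crossings, one at a time, maximally with free crossings. Each coupling uses only the past, the current crossing and a fresh uniform variable, so the independence just established is preserved.

Suppose that the previous crossing is regular and that $|z_0-z|\le m^2s$, when these conditions are relevant. Since $s^2\le n\le m^{12}s^2$, the bound (4) is then at most $Cm^4s^{-1/6}$, with an additional $C/m$ for at most $3k+1$ crossings of the phase. These are the first crossing, for which $r/\sqrt n\le C/m$, and the merging crossings with $z_0\ne z$, for which $m^2s/\sqrt n=1/m$.

Sum over the first crossing that is irregular or differs from its free partner. Such a crossing exists with probability at most

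$$o(1)+Ce^{-cM}+C\sum_{k\ge K}\Big\{N_k\big(m_k^4s_k^{-1/6}+e^{-cm_k}\big)+\frac k{m_k}\Big\}=Ce^{-cM}+o(1), \tag{11}$$

where the first term accounts for (C4).

Let $X'$ consist of the initial part of $\tilde X$, followed by the free crossings, cut at the same levels. After the first disagreement, continue it independently in $p$. Each free crossing is a walk in $p$ given the past. So $X'$ is a finite path followed by a walk in $p$. Every finite path has positive probability in $p$, so the law of $X'$ is absolutely continuous with respect to $\mathcal P_p$. Outside an event of probability (11), $\tilde X=X'$ and all crossings are regular.

**Step 4. Location of the ideal walk.** Call $|y(x)-Y^j_{x_1}|$ the *$j$-offset* of a site $x$. Assume (C2)–(C4) for all $k$, and assume that all crossings are regular. We first observe:

$$\text{a site with level in }[-M,\tau_j)\text{ and }j\text{-offset at most }s_j\text{ is outside layer }j. \tag{12}$$

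Indeed, its block is quiet. By (C2) and (C3), its height is at least $5m_j^7s_j-s_j-m_js_j>m_js_j$ from every center.

*The initial part.* Write $m=m_K$, and let $\kappa>0$ bound the entries of $\eta$ and $p$ from below. An *excursion* starts when the walk steps off a screen, or at time $0$ if the origin is not on one. It ends at the next visit to a screen level.

Given the data and the past, an excursion lasts more than $m$ steps with probability at most $(1-\kappa^M)^{\lfloor m/M\rfloor}$. It ends on the screen ahead with probability at least $\kappa^M$. There are at most $L_K$ screens to cross, and $\log L_K=o(m)$. So, with probability $1-o(1)$, at most $m$ excursions start from each screen and every excursion lasts at most $m$ steps. Assume this too.

The first door used is within $s_K/2+C_Mm$ of $Y_a^K$, where $a$ is its level and $C_M$ may depend on $M$. By (C2), each later excursion ends within $C_Mm<s_K/2$ of the door having the same position relative to $Y^K$. The arrows lead the walk to that door. Consequently, in the initial part:

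- all $K$-offsets are at most $s_K$, and so all $j$-offsets are at most $s_j$ for $j\ge K$;
- there are at most $C_Mm^2L_K$ steps;
- at most $m^2$ steps start from levels at least $\tau_K$.

*The phases.* Suppose that phase $k$ starts with $k$-offset at most $s_k$, as it does for $k=K$. By regularity and (C2), the heights and the mark of its first crossing are within $3m^7s$ of $Y_b$. By (C3), this crossing avoids the corridors of $\theta+Y_b+R\mathbb Z$.

The difference $z-Y_b$ between a mark and $Y$ changes only in the stages of the first epoch. By (9), it stays within $\ell$ of its initial value during the stage with spacing $\ell$. These spacings sum to less than $R$, so $|z-Y_b|\le R+3m^7s$ throughout the phase. Regularity and (C2) now bound all $k$-offsets in the phase by $2R_k$.

For $j>k$, the $j$-offsets are therefore at most $2R_k+m_j\le s_j$. This continues the induction. By (12), it also shows that no step of phase $k$ starts in a layer $j>k$.

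**Step 5. Comparison with the walk in $\omega$.** Let $\tilde\omega_t$ be the probability vector used by $\tilde X$ at time $t$. We show that, on the event of Step 4,

$$\sum_{t\ge0}|\tilde\omega_t-\omega^0(\tilde X_t)|\le\beta_K \tag{13}$$

for a deterministic $\beta_K=o(1)$.

In the initial part, (12) shows that the walk meets no layer below level $\tau_K$. There, the only discrepancy is at most $2L_K^{-2}$ for each step from a screen. At levels at least $\tau_K$, the discrepancy is at most $C\lambda_K$ per step, by Lemma 2. The total is $o(1)$.

Next consider a crossing of a block $[a,b)$ in phase $k$. At levels in $[a,b)$ there is no discrepancy. Indeed, no higher layer is met. The first crossing stays where the layer uses $p^{Z_b}$, and each later crossing stays in the corridor of its mark.

At most $m_k$ steps start below level $a$, and none do so in the first crossing of phase $K$. They start within distance $m_k$ of the initial site, which lies on the previous crossing. Their levels lie in the previous block; at a change of phase, this follows from the second part of (C1). Regularity of the previous crossing leaves a margin of one quarter of its corridor's half-width. So these sites belong to layer $k$ or $k-1$, and Lemma 2 bounds each discrepancy by $C\lambda_{k-1}$. Since

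$$\sum_{k\ge K}N_km_k\lambda_{k-1}=o(1),$$

we obtain (13).

We next replace $\omega^0$ by $\omega$. The law of $\tilde X$ does not depend on $(\pi_k)$. Average over $(\eta,p)$ and over $(\tau_k)$ subject to (C1). Choose increasing deterministic balls $B_k$ such that, with probability at least $1-1/K$, for every $k$ the walk stays in $B_k$ until the end of phase $k+1$.

As $\pi_k\to0$, the probability that $w_k(\cdot)$ is constant on $B_k$ tends to one. Choose $(\pi_k)$ so that this holds for all $k$ with probability at least $1-1/K$. Layer $j$ depends only on data of index at least $j$. So, on this event, $\omega=\omega^0$ on $B_K$ and at every site of $B_k$ that belongs to a layer $j\ge k$. This covers all sites in (13). Hence (13) holds with $\omega$ in place of $\omega^0$, except with probability $Ce^{-cM}+o(1)$.

Finally, condition on all the variables defining $\omega$. Couple the walk $X$ in $\omega$ with $\tilde X$, maximally at each step while they agree. The probability of a first disagreement while the running sum of discrepancies, including the current one, is at most $\beta_K$ does not exceed $\beta_K$. So $P(X\ne\tilde X)\le Ce^{-cM}+o(1)$.

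Together with Steps 1 and 3, this puts the annealed law of $\omega$ within $Ce^{-cM}+o(1)$ of the law of $X'$. Choose $M$ large, and then $K$ large. ∎

### A.5 Proof of Theorem 1

Let $0<\delta<1$. Replace $\eta$ by $(1-\delta)\eta+\delta/(2d)$, which changes $\eta(0)$ by at most $2\delta$. Let $\omega$ be given by Proposition 2, and let $\mathcal Q$ be its annealed law.

Identify paths with their sequences of steps. For a Borel set $B$ of paths, let $[B]$ consist of the sequences obtained from elements of $B$ by deleting finitely many initial steps and then prefixing finitely many steps. For any $\mu'\in\mathcal M$ with ellipticity constant $\kappa$, and any word $\gamma$ of length $n$, the Markov property and stationarity give

$$\kappa^n\,\mathcal P_{\mu'}(B)\le\mathcal P_{\mu'}(\gamma B)\le\mathcal P_{\mu'}(B).$$

Consequently,

$$\mathcal P_{\mu'}(B)=0\quad\Longrightarrow\quad\mathcal P_{\mu'}([B])=0. \tag{14}$$

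Take a $\mathcal P_p$-null set $N$ carrying the singular part of $\mathcal Q$, and let $S$ be the complement of $[N]$. By (14) and Proposition 2, $\mathcal Q(S)\ge1-\delta$. The restriction of $\mathcal Q$ to $S$ is absolutely continuous with respect to $\mathcal P_p$.

The function $f(x)=\mathbb P^\omega_x(S)$ is harmonic for $\omega$. So it is either positive everywhere or zero everywhere, and by ergodicity it is almost surely positive. Set

$$\alpha(x,u)=\omega(x,u)f(x+u)/f(x),$$

and let $\mu$ be the law of $\alpha$. This environment is a factor of $\omega$. It is uniformly elliptic, because $f(x+u)\ge\omega(x+u,-u)f(x)$. Moreover $\mathbb P^\alpha_0=\mathbb P^\omega_0(\,\cdot\mid S)$. It follows that $\mathcal P_\mu\ll\mathcal P_p$, and that

$$E|\alpha(0)-\omega(0)|\le2E\{1-f(0)\}\le2\delta .$$

The mean distance from $\alpha(0)$ to the original $\eta(0)$ is thus at most $6\delta$.

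Conversely, let $\mathcal P_\mu(B)=0$. Then $\mathcal P_\mu([B])=0$ by (14), so $\mathcal P_p([B])<1$. The function $x\mapsto\mathbb P^p_x([B])$ is periodic and harmonic, hence constant. By Lévy's zero–one law, the constant is $0$ or $1$. Therefore $\mathcal P_p(B)=0$, and $\mathcal P_\mu\sim\mathcal P_p$.

If $p$ is constant, its random translate carries no information. The last assertions then follow from Section 4.3. ∎

### A.6 Proof of Corollary 1

Equivalent probabilities have the same notion of convergence in probability.

For (i), apply Theorem 1 to a nonconstant iid $\eta$, with $2\varepsilon<E|\eta(0)-\eta(e_1)|$. If $\alpha$ had period $q$, then $E|\eta(0)-\eta(qe_1)|\le2\varepsilon$, a contradiction. So $\mu$ is non-periodic. Any test that accepts periodicity with probability tending to one under $\mathcal P_p$ does so under $\mathcal P_\mu$.

For (ii), fix a constant $p$ with nonzero velocity. Then $F(\mu)=F(\mu_p)$ whenever $\mathcal P_\mu\sim\mathcal P_p$. By Theorem 1, these laws are weakly dense in $\mathcal M$, so $F$ is constant. The last assertion of Theorem 1 gives both statements for factors of iid fields. ∎

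### A.7 Proof of Theorem 2

We assume that $\mathcal P_\mu$ and $\mathcal P_p$ are not singular and prove that $\mu=\mu_p$. By ergodicity, it suffices to show that $\mu$ charges the translates of $p$.

*Zero velocity with $d\le2$.* The walk observed at the times $\rho_j$ of A.1 is centered with finite variance, so $p$ is recurrent. Under $\mathcal P_p$, every site is visited infinitely often, and the limiting exit frequencies form a translate of $p$. This event therefore has positive $\mathcal P_\mu$-probability. On it, the strong law identifies the frequencies with $\alpha$. This proves (b), and also (a) when $v(p)=0$.

*Case (c).* Let $\mu^*\ll\mu$ be the invariant probability. By Kozlov (1985), $\mu^*\sim\mu$ and the stationary chain is ergodic; see also Bolthausen and Sznitman (2002, Lecture 1). Let $\mu_p^*$ be the corresponding probability for $\mu_p$.

Write $w_\alpha(\gamma)$ for the quenched probability of a finite path $\gamma$ from the origin. By the ergodic theorem and the strong law for bounded martingale differences, the frequency of the word $\gamma$ among the steps converges $\mathcal P_\mu$-almost surely to $\int w_\alpha(\gamma)\,d\mu^*$. The same holds for $\mu_p$. Since the annealed laws are not singular, these limits agree for all $\gamma$.

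Let $W(\alpha)$ be the family of the weights $w_\alpha$ of all loops at the origin. Weights multiply when loops are prefixed to a path. The Stone–Weierstrass theorem then gives, for continuous and hence for all bounded Borel $\phi$,

$$\int\phi\{W(\alpha)\}\,w_\alpha(\gamma)\,d\mu^*=\int\phi\{W(\alpha)\}\,w_\alpha(\gamma)\,d\mu_p^* . \tag{15}$$

Fix a translate $p'$ of $p$, and let $\Omega'=\{\alpha:W(\alpha)=W(p')\}$. For $\alpha\in\Omega'$, the ratio $w_\alpha(\gamma)/w_{p'}(\gamma)$ depends only on the endpoint $x$ of $\gamma$, as one sees by closing $\gamma$ with a fixed return path. Call this ratio $h_\alpha(x)$. It is harmonic for $p'$, and

$$h_\alpha(0)=1,\qquad\alpha(x,u)=p'(x,u)\,h_\alpha(x+u)/h_\alpha(x).$$

If $\alpha\in\Omega'$ is itself a translate of $p$, then $h_\alpha(x+qe_i)/h_\alpha(x)$ is a constant $c_i$. Multiplying $\alpha(x,e_i)/p'(x,e_i)$ over a period cell gives $c_i^{q^{d-1}}=1$. So $h_\alpha$ is periodic, hence constant, and $\alpha=p'$. Therefore (15) gives

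$$\int_{\Omega'}h_\alpha(x)\,d\mu^*=\mu_p^*(\{p'\})>0\qquad\text{for every }x.$$

For each Borel $B\subset\Omega'$, the function $\int_Bh_\alpha\,d\mu^*$ is thus bounded and harmonic for $p'$. Bounded harmonic functions of an irreducible random walk on an abelian group are constant (Choquet and Deny, 1960). Apply this to the walk observed on $q\mathbb Z^d$, and use optional stopping at $\rho_0$. We get $\int_Bh_\alpha(x)\,d\mu^*=\mu^*(B)$ for all $B$ and $x$. So $\alpha=p'$ almost surely on $\Omega'$, a set of positive measure. This proves (c).

*Case (a) with $v(p)\ne0$.* Here $X_t/t\to v(p)$ with positive $\mathcal P_\mu$-probability. For $\mu\in\mathcal M$ on $\mathbb Z$, either $X_t/t\to0$ almost surely, or there is an absolutely continuous invariant probability (Alili, 1999; see Rémillard and Vaillancourt, 2019, Section 3.2.1). Hence (c) applies. ∎
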